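# When Does the Optimal Measure in the P-Means Problem Have a Density?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the placement of volunteer emergency responders, we study the P-means problem, in which the intensity of a Poisson process of responders is chosen to serve finitely many demand sites in $\mathbb R^d$. Frank-Wolfe recursions approach a solution through atomic measures, but the nature of the solution itself has been unclear. We ask whether it can have a density. We prove that a set of sites supports an instance with this property if and only if the squared distances to the sites satisfy a polynomial identity with certain sign conditions. Consequently, every optimal measure is singular when there are at most four sites, or any number of sites on a sphere. For the vertices of a regular polygon with at least five sides, the standard P-means problem has only singular continuous solutions. In contrast, we construct a weighted P-means problem with five sites in the plane that has a solution with a bounded density. The main tool is a rigidity theorem for sums of radial functions that vanish on a set of positive measure.

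## 1. INTRODUCTION.

Suppose cardiac arrests in a city occur at a few known sites, and each is attended by the nearest available volunteer. A planner would like to know how volunteers should ideally be distributed. If the ideal distribution has a density, a recruitment target per unit area can describe it. If it is concentrated on a set of zero area, no such target describes it exactly.

To state the problem, let $d\ge2$ and let $\mathcal X\subset\mathbb R^d$ be a compact convex set of diameter $u$. Let $\mathcal L=\{\ell_1,\dots,\ell_n\}\subset\mathcal X$ be a set of $n\ge 2$ sites with weights $w_i>0$. Responders form a Poisson process with mean measure $b\mu$, where $b>0$ and $\mu$ belongs to the set $\mathcal P(\mathcal X)$ of probability measures on $\mathcal X$. A response from distance $r$ costs $\beta(r)$. Up to a constant, minimizing the expected cost means solving

$$
\min_{\mu\in\mathcal P(\mathcal X)}\ J(\mu):=\sum_{i=1}^n w_i\int_0^u \exp\{-b\,\mu(B(\ell_i,r))\}\,\beta'(r)\,\mathrm dr, \tag{$P$}
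$$

where $B(x,r)$ is the closed ball. This is the emergency response problem of [12, 14] with discrete demand. For $\beta(r)=r$ it is the P-means problem [10]. With $b=w_i=1$ as well, it is the running example of Yu, Henderson and Pasupathy [13], which we call the *standard* P-means problem.

Those authors show that an optimal measure lives on the zeros of its influence function, and they discuss when this forces sparsity. We take up the opposite question: *can the zero set be large enough for a solution to have a density?*

### 1.1. Summary and Contribution

(a) We give an exact criterion (Theorem 2), valid for all $n$ and $d$. Some instance on $\mathcal L$ has a non-singular solution if and only if $\mathcal L$ carries a polynomial identity $\sum_iP_i(|x-\ell_i|^2)\equiv0$ in which each term, as a function of distance, has positive slope and negative curvature at a common point.

(b) We deduce (Corollary 1) that all solutions are singular if $n\le4$, if the sites lie on a sphere, or if they are generic and $n\le\binom{d+3}{3}-d-1$. In the plane, both bounds on $n$, namely four and seven, are sharp. For regular polygons with $n\ge5$, every solution of the standard P-means problem is singular continuous (Corollary 2).

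(c) The criterion lets the cost curve be chosen to suit the sites. Theorem 3 shows that densities also occur for any prescribed cost curve, including $\beta(r)=r$. The sites are the corners and center of a square, the weights are unequal, and $b$ is small.

(d) We prove (Theorem 1) that if a sum of radial functions with distinct centers vanishes on a set of positive measure, then at typical points of that set the summands agree to second order with the terms of a polynomial identity.

### 1.2. Paper Organization

Section 2 relates these results to earlier work, and Section 3 collects definitions and basic properties. Section 4 tests the algebraic condition on several families of sites. Section 5 proves the criterion, Section 6 constructs the five-site density, and Section 7 concludes.

## 2. LITERATURE AND PERSPECTIVE.

The closest earlier work is [14]. It solves the two-site problem, shows that the solution for an equilateral triangle is not supported on the sites, and reports intricate numerical solutions for three and four sites. It also proves finite support under the $L_1$ travel norm. To our knowledge, the existence of solutions with densities for finitely many sites has not been studied.

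Since $J$ depends on $\mu$ only through the laws of $n$ distances, $(P)$ resembles a multi-marginal transport problem. Gladkov and Zimin [7] found such a problem whose solutions can fill a two-dimensional surface, on which a sum of univariate functions is constant. Our examples rest on a similar mechanism, although our marginals are unknowns rather than data.

### 2.1. Sums of Radial Functions.

An identity $\sum_iG_i(\varphi_i(x))=0$ is called an *abelian relation* in web geometry. The finite dimensionality of the space of such relations is classical [2]. For rational $\varphi_i$ in the plane, Pirio [11] shows that measurable solutions on an *open* set are analytic. Our identity is only known to hold on a closed set of positive measure, which may have no interior. Christ [5, 6] treats such sets, quantitatively, for three terms under nondegeneracy hypotheses and for any number of terms when the $\varphi_i$ are linear. We need any number of terms, curved level sets, and the case where nontrivial relations exist.

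Our proof combines averaging over level sets with an iteration in the style of Campanato [4]. We then let the Laplacian act on the space of relations, much as an infinitesimal symmetry does in [9].

### 2.2. Why is an identity not enough?

An identity supplies a candidate for the influence function. For a fixed $\beta$, this candidate dictates the law of the distance to every site, and one measure must have all of these laws at once. On a small region the spheres around the sites are nearly flat. Five families of parallel lines in the plane satisfy ten independent relations, and each imposes a moment condition. Section 6 shows that these conditions can be met and that no others arise.

## 3. PRELIMINARIES.

### 3.1. Definitions.

Write $r_i(x)=|x-\ell_i|$ and $s_i=r_i^2$. Given $x_0\notin\mathcal L$, put $R_i=r_i(x_0)$ and $e_i=(x_0-\ell_i)/R_i$. The word *singular* refers to Lebesgue measure on $\mathbb R^d$.

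**Definition 1 (Instance).** An *instance* on $\mathcal L$ consists of weights $w_i>0$, a mass $b>0$, and a cost curve $\beta\in C^2[0,u]$ with $\beta'>0\ge\beta''$.

**Definition 2 (Admissible Relation).** A *relation* is a tuple of real polynomials $(P_i)$ with $\sum_iP_i(s_i(x))=0$ for all $x\in\mathbb R^d$. Put $p_i(r)=P_i(r^2)$. The relation is *admissible at* $x_0\notin\mathcal L$ if
$$p_i'(R_i)>0>p_i''(R_i)\quad\text{for every } i.$$
The set $\mathcal L$ is *admissible* if some relation is admissible at some point.

Differentiating an admissible relation at $x_0$ gives
$$\sum_ip_i'(R_i)\,e_i=0. \tag{1}$$
The $e_i$ span $\mathbb R^d$, because the second derivative in a direction orthogonal to all of them would be $\sum_ip_i'(R_i)/R_i>0$. Hence $x_0$ is interior to the convex hull of $\mathcal L$.

We write $f_i=-p_i''/p_i'$. With $P_i$ and its derivatives evaluated at $r^2$,
$$f_i=-\frac1r-2r\frac{P_i''}{P_i'},\qquad f_i'=f_i^2+\frac{3f_i}{r}+\frac3{r^2}-4r^2\frac{P_i'''}{P_i'}. \tag{2}$$

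### 3.2. Basic Properties

For $\mu\in\mathcal P(\mathcal X)$, define
$$F_i(r)=\mu(B(\ell_i,r)),\qquad g_i(r)=w_i\int_0^re^{-bF_i}\beta',\qquad H(x)=\sum_ig_i(r_i(x)).$$
The functional $J$ is convex and weakly continuous, so $(P)$ has a solution. Its derivative at $\mu$ towards $\nu$ is $b\int H\,\mathrm d(\nu-\mu)$, so its influence function is $b(H-\int H\,\mathrm d\mu)$. As in [13, Lemmas 1 and 2], it follows that
$$\mu\text{ is optimal}\iff H=\min_{\mathcal X}H\ \text{ on }\operatorname{supp}\mu. \tag{3}$$

The first lemma uses a concavity argument familiar from interaction energies [1].

**Lemma 1 (Location of Atoms).** *An optimal measure has no atom outside $\mathcal L$.*

*Proof.* Extend $\beta$ linearly beyond $u$. Projection onto $\mathcal X$ increases no $r_i$, so an atom $x_0\notin\mathcal L$ would minimize $H$ over $\mathbb R^d$. Every $g_i'$ would jump down at $R_i$. The one-sided derivatives of $H$ in the directions $\pm e_1$ would then sum to
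$$\sum_i\big(g_i'(R_i+)-g_i'(R_i-)\big)\,|e_i\cdot e_1|<0,$$
which is impossible at a minimum. ∎

The next lemma turns a local construction into a global solution.

**Lemma 2 (Verification).** *Let $(P_i)$ be admissible at $x_0$. Let $\delta>0$ be such that $I_i=[R_i-\delta,R_i+\delta]\subset(0,u)$ and $p_i'>0$ on $I_i$. There is $\varepsilon_0>0$, depending only on $\mathcal X,\mathcal L,x_0,\delta$, such that a measure $\mu$ supported in $B(x_0,\delta)$ is optimal whenever, for each $i$,*

*(i) $g_i'/p_i'$ is non-decreasing on $I_i$, and equals one at $R_i$ and on $r_i(\operatorname{supp}\mu)$; and*

*(ii) $|g_i'-p_i'(R_i)|\le\varepsilon_0\min_jp_j'(R_j)$ on $[0,u]$.*

*Proof.* By (i), $g_i-p_i$ attains its minimum over $I_i$ at $R_i$ and throughout $r_i(\operatorname{supp}\mu)$. Since $H=\sum_i(g_i-p_i)(r_i)$, we have $H\ge H(x_0)$ on $B(x_0,\delta)$, with equality on $\operatorname{supp}\mu$.

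The function $\Lambda_i(x)=r_i(x)-R_i-e_i\cdot(x-x_0)$ is non-negative and vanishes only on the ray from $\ell_i$ through $x_0$. These rays are not all parallel, so $\sum_i\Lambda_i\ge c>0$ on $\mathcal X\setminus B(x_0,\delta)$. On that set, (1) and (ii) give
$$H(x)-H(x_0)\ge(c-nu\varepsilon_0)\min_jp_j'(R_j).$$
Take $\varepsilon_0=c/(nu)$ and apply (3). ∎

Call $\zeta\in\mathbb C^d$ *null* if $\sum_k\zeta_k^2=0$. For null $\zeta$ and smooth $G$,
$$(\zeta\cdot\nabla)^m\,G(s_i)=\big(2\zeta\cdot(x-\ell_i)\big)^m\,G^{(m)}(s_i). \tag{4}$$
There is a null $\zeta$ for which the numbers $\zeta\cdot\ell_i$ are distinct. Indeed, take the real and imaginary parts of $\zeta$ to be an orthonormal basis of a plane onto which the sites project injectively.

**Lemma 3 (Leading Coefficients).** *Let a relation have maximal degree $m\ge1$, and let $a_i$ be the coefficient of $s^m$ in $P_i$. Then $\sum_ia_iq(\ell_i)=0$ for every harmonic polynomial $q$ of degree at most $m$. If the relation is admissible, then $m\ge3$.*

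*Proof.* By (4), $\sum_ia_i(\zeta\cdot x-\zeta\cdot\ell_i)^m\equiv0$. Hence $\sum_ia_i(\zeta\cdot\ell_i)^k=0$ for $k\le m$ and all null $\zeta$. Powers of null linear forms span the harmonic polynomials, which proves the first assertion.

In particular $\sum_ia_i=0$, so some $a_i$ is positive. If $m\le2$, then $P_i''\ge0$ for that $i$. Thus $p_i''=p_i'/r+4r^2P_i''$ is positive wherever $p_i'$ is, and the relation is not admissible. ∎

## 4. EXAMPLES.

We now decide admissibility for several families of sites. Section 5 translates the answers into statements about $(P)$.

### 4.1. Few Sites.

Suppose no nonzero vector $(a_i)$ annihilates all harmonic polynomials of degree at most three. Then $\mathcal L$ is not admissible, by Lemma 3.

This always happens for $n\le4$, since the Vandermonde matrix $((\zeta\cdot\ell_i)^k)_{0\le k\le3}$ has rank $n$ for a suitable null $\zeta$. It also happens outside a proper algebraic set of configurations whenever $n$ is at most the dimension of that polynomial space. The dimension is $\binom{d+3}{3}-d-1$, which equals $7$ in the plane and $16$ in $\mathbb R^3$. △

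### 4.2. Sites on a Sphere.

Suppose $|\ell_i|=R$ for all $i$. Take a relation with maximal degree $m\ge 1$ and leading coefficients $a_i$. For fixed $x$, the function $\ell\mapsto(|x|^2+R^2-2x\cdot\ell)^m$ is a polynomial of degree at most $m$. On the sphere it therefore agrees with a harmonic polynomial of degree at most $m$, and Lemma 3 gives $\sum_ia_is_i^m\equiv0$.

Subtracting this identity and repeating shows that the terms of each degree vanish separately. It follows that
$$\sum_ir_i\,p_i'(r_i)=2\sum_is_iP_i'(s_i)\equiv0.$$
The slopes $p_i'(R_i)$ cannot all be positive, so $\mathcal L$ is not admissible, however large $n$ is. △

### 4.3. A Square and Its Center.

Index five sites in the plane by
$$\ell_0=(0,0),\quad \ell_1=(1,0),\quad\ell_2=(0,1),\quad\ell_3=(-1,0),\quad\ell_4=(0,-1).$$
The averages of $s_i-1$, $(s_i-1)^2$ and $(s_i-1)^3$ over $i=1,\dots,4$ are $s_0$, $s_0^2+2s_0$ and $s_0^3+6s_0^2$. So for all $a$ and $\kappa$, the following is a relation:
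$$
\begin{aligned}
P_1=\dots=P_4&=(s-1)^3-\tfrac\kappa2(s-1)^2+a(s-1),\\
P_0&=-4\big[s^3+(6-\tfrac\kappa2)s^2+(a-\kappa)s\big].
\end{aligned}\tag{5}
$$
Take $x_0=(t,t)$ with $t>0$ small, so that $R_0=\sqrt2\,t$. For $\kappa\in[3,5]$ and $\eta\in(0,\frac12]$, set
$$a=\kappa-(12-\kappa)R_0^2-3R_0^4-\frac{2\eta R_0^2(12-\kappa+6R_0^2)}{\eta+R_0}=\kappa+O(t^2). \tag{6}$$
Then $P_0'(R_0^2)=8\eta R_0^2(12-\kappa+6R_0^2)/(\eta+R_0)>0$, and (2) gives
$$f_0(R_0)=\frac1\eta,\qquad f_0'(R_0)=\frac1{\eta^2}+\frac3{\eta R_0}+\frac3{R_0^2}+\frac{12(1+R_0/\eta)}{12-\kappa+6R_0^2}. \tag{7}$$
For $i=1,\dots,4$, uniformly in $\kappa$ and $\eta$,
$$P_i'(R_i^2)=\kappa+O(t),\qquad f_i(R_i)=1+O(t),\qquad f_i'(R_i)=7-24/\kappa+O(t). \tag{8}$$
Thus (5) is admissible at $x_0$ when $t$ is small. △

### 4.4. Eight or More Sites in the Plane.

For each $n\ge8$, the admissible configurations contain a nonempty open set. To see this, identify $\mathbb R^2$ with $\mathbb C$, and let $\mathcal Q_m$ consist of the real polynomials in the span of $x^j\bar x^k$, $j,k\le m$. Modulo $\mathcal Q_{m-1}$, the coefficients of $|x-\ell|^{2m}$ are nonzero multiples of $\ell^k$ and $\bar\ell^k$, $0\le k\le m$. This has two consequences.

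- If no nonzero harmonic polynomial of degree at most three vanishes on $\mathcal L$, then $(P_i)\mapsto\sum_iP_i(s_i)$ maps tuples of cubics onto $\mathcal Q_3$. Near such an $\mathcal L$ the kernel varies continuously, so admissibility of a cubic relation persists.
- For the five sites of Section 4.3, tuples of quadratics produce every element of $\mathcal Q_2$ whose $x^2$ coefficient is real.

Add to those five sites at least three generic sites $\ell_j$, with $\operatorname{Im}\ell_j^2$ taking both signs. The hypothesis of the first consequence then holds, since the five sites already impose at least four independent conditions on a seven-dimensional space.

Choose $a_j>0$ with $\sum_ja_j\operatorname{Im}\ell_j^2=0$, and put $P_j(s)=\varepsilon a_j(4R_j^2s-s^2)$. These terms satisfy $p_j'(R_j)>0>p_j''(R_j)$. By the second consequence, their sum can be cancelled by an $O(\varepsilon)$ change in (5). For small $\varepsilon$ the resulting relation is admissible, and the first consequence gives the open set. △

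## 5. THE CRITERION.

If an optimal measure is not singular, then (3) makes a sum of radial functions constant on a set of positive measure. We begin by showing how restrictive this is.

We use the Remez inequality [3] in the following form. For polynomials of bounded degree, the supremum over a ball is at most a constant times the supremum over any subset having half its measure.

**Theorem 1 (Rigidity).** *Let $G_1,\dots,G_n$ be locally bounded Borel functions on $(0,\infty)$, and let*
$$E=\Big\{x\notin\mathcal L:\sum_iG_i(s_i(x))=0\Big\}.$$
*Let $x_0$ be a Lebesgue density point of $E$ that lies on no line through two sites. Suppose each $G_i$ has a second-order Taylor expansion at $R_i^2$. Then there is a relation $(P_i)$ in which each $P_i$ has that same expansion.*

*Proof.* The vectors $e_i$ are pairwise non-parallel. Put
$$\tilde G_i(z)=G_i(R_i^2+2R_iz),\qquad z_i^\tau(y)=e_i\cdot y+\frac{\tau|y|^2}{2R_i},$$
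so that $G_i(s_i(x_0+\tau y))=\tilde G_i(\tau z_i^\tau(y))$. Let $B_0=B(0,\frac12)$ and $E_\tau=(E-x_0)/\tau$. Then $|B_0\setminus E_\tau|\to0$ as $\tau\to0$.

*Step 1: improving a polynomial fit.* Fix an integer $M\ge2$. Call a tuple $q$ of polynomials of degree at most $M$ an *$a$-fit at scale $\tau$* if, for each $i$, we have $|\tilde G_i-q_i|\le a$ on $[-\tau,\tau]$ outside a set of measure at most $\varepsilon\tau$.

We claim that there are $\theta\in(0,\frac18)$, $\varepsilon\in(0,\theta/2)$, $\tau_0>0$ and $C$ such that every $a$-fit $q$ at a scale $\tau\le\tau_0$ has two properties.

(A) The polynomial $W(y)=\sum_iq_i(\tau z_i^\tau(y))$ has coefficients bounded by $Ca$.

(B) There is a $\theta^{M+1/2}a$-fit $\tilde q$ at scale $\theta\tau$ such that the coefficient of $z^k$ in $\tilde q_i-q_i$ is bounded by $Ca\tau^{-k}$.

In proving this, $C$ denotes constants independent of $\theta,\varepsilon,\tau$ and $a$. Let $V_i(z)=(\tilde G_i-q_i)(\tau z)$. Let $A_i\subset[-1,1]$ be the set where $|V_i|>a$, so that $|A_i|\le\varepsilon$. On $E_\tau\cap B_0$,
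$$\sum_iV_i(z_i^\tau(y))=-W(y). \tag{9}$$
For small $\varepsilon$ and $\tau$, at least half of $B_0$ consists of points of $E_\tau$ with $z_i^\tau(y)\notin A_i$ for every $i$. At those points $|W|\le na$. Since $\deg W\le2M$, the Remez inequality gives (A).

Now fix $i$. Use as coordinates $z=z_i^\tau(y)$ and the projection $y'$ of $y$ onto $e_i^\perp$. For small $\tau$, the inverse map $y=Y(z,y')$ is defined for $|z|,|y'|\le\frac18$, and it converges smoothly to $ze_i+y'$ as $\tau\to0$.

Let $\chi$ be a smooth probability density supported in $|y'|<\frac18$. Let $\tilde V_j$ equal $V_j$ off $A_j$ and zero on $A_j$. Define
$$\Phi(z)=-\int\Big[W(Y(z,y'))+\sum_{j\ne i}\tilde V_j\big(z_j^\tau(Y(z,y'))\big)\Big]\chi(y')\,\mathrm dy'.$$
Since $e_j$ is not parallel to $e_i$, the function $z_j^\tau(Y(z,y'))$ has derivative bounded away from zero along a fixed direction of $e_i^\perp$. Use this function as an integration variable. The $j$th term then takes the form $\int\tilde V_j(z')K_j(z,z')\,\mathrm dz'$, where $K_j$ is smooth with derivatives bounded uniformly in $\tau$. Hence $\|\Phi\|_{C^{M+1}}\le Ca$. The same substitution shows that $\{y':z_j^\tau(Y(z,y'))\in A_j\}$ has $\chi$-measure at most $C\varepsilon$.

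Call $z$ *good* if $\{y':Y(z,y')\notin E_\tau\}$ has $\chi$-measure at most $\varepsilon$. The bracket defining $\Phi$ is bounded by $Ca$. For good $z$ it equals $-V_i(z)$ outside a set of $\chi$-measure $C\varepsilon$, by (9). Therefore $|V_i(z)|\le Ca$, and so $|V_i(z)-\Phi(z)|\le C\varepsilon a$. By Markov's inequality, the remaining $z$ have measure at most $C|B_0\setminus E_\tau|/\varepsilon$.

On $[-\theta,\theta]$, the function $\Phi$ is within $C\theta^{M+1}a$ of its Taylor polynomial $T$ of degree $M$ at zero. Choose $\theta$, and then $\varepsilon$, so that $C(\theta^{M+1}+\varepsilon)\le\theta^{M+1/2}$. Then choose $\tau_0$ so that the exceptional $z$ have measure at most $\varepsilon\theta$. Taking $\tilde q_i(z)=q_i(z)+T(z/\tau)$ proves (B).

*Step 2: a formal relation.* Start from $q=0$ at scale $\tau_0$, and iterate (B) along the scales $\tau_m=\theta^m\tau_0$. The $m$th correction to the coefficient of $z^k$ is $O(\tau_m^{M+1/2-k})$. The fits therefore converge to a tuple $q^M$, which is an $O(\tau_m^{M+1/2})$-fit at every scale $\tau_m$.

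Since $\varepsilon<\theta/2$, for every small $\tau$ we have $|\tilde G_i-q_i^M|=O(\tau^{M+1/2})$ on $[-\tau,\tau]$ outside a set of measure $\tau/2$. By the Remez inequality, $q_i^M$ and $q_i^{M'}$ agree through degree $M$ whenever $M'>M$. For the same reason, $q_i^2$ is the given Taylor polynomial of $\tilde G_i$. Finally, (A) shows that $\sum_iq_i^M\big((s_i(x)-R_i^2)/(2R_i)\big)$ has no terms of degree at most $M$ in $x-x_0$.

Letting $M\to\infty$, we obtain formal power series $P_i$ in $s-R_i^2$ that have the required second-order expansions and satisfy $\sum_iP_i(s_i(x))=0$ formally at $x_0$. Let $\mathcal V$ be the complex vector space of all such formal relations. It remains to show that its elements are tuples of polynomials.

*Step 3: formal relations are analytic.* Suppose the lowest-order terms of an element of $\mathcal V$ have order $k\ge n-1$. They give a nontrivial identity $\sum_ia_i(e_i\cdot y)^k\equiv0$. Fix $i$, and for each $j\ne i$ differentiate in a direction orthogonal to $e_j$ but not to $e_i$. This gives $a_i=0$, a contradiction. Hence $\mathcal V$ is finite-dimensional.

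The operator $\mathcal D=4s\,\partial_s^2+2d\,\partial_s$ satisfies $\Delta[P(s_i)]=(\mathcal DP)(s_i)$, so it acts on $\mathcal V$. Applying its characteristic polynomial, we see that each $P_i$ solves a linear differential equation with polynomial coefficients whose only finite singular point is $s=0$. Thus $P_i$ converges and continues analytically to $(0,\infty)$.

The relation persists on the connected set $\mathbb R^d\setminus\mathcal L$. Consequently $P_i(s_i)=-\sum_{j\ne i}P_j(s_j)$ extends analytically across $\ell_i$. Being radial, it is a convergent power series in $s_i$ near that point.

*Step 4: analytic relations are polynomial.* Suppose $\mathcal D$ has an eigenvector in $\mathcal V$ with eigenvalue $\lambda\ne0$. Since $\mathcal Ds^m=4m(m-1+d/2)s^{m-1}$, its components are $a_i\phi$, where
$$\phi(s)=\sum_{m\ge0}\frac{(\lambda s/4)^m}{m!\,(d/2)_m}$$
and $(\cdot)_m$ is the rising factorial. For each fixed $s$,
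$$\frac{\phi^{(N)}(s)}{\phi^{(N)}(0)}=\sum_{m\ge0}\frac{(\lambda s/4)^m}{m!\,(d/2+N)_m}\longrightarrow1\quad\text{as }N\to\infty.$$
By (4), $\sum_ia_i\big(\zeta\cdot(x-\ell_i)\big)^N(1+o(1))=0$. Choose a null $\zeta$ and a point $x$ so that the moduli $|\zeta\cdot(x-\ell_i)|$ are distinct and nonzero. Among the terms with $a_i\ne0$, one then dominates the others, which is a contradiction.

So $\mathcal D$ is nilpotent on $\mathcal V$. By the formula for $\mathcal Ds^m$, a power series at zero annihilated by a power of $\mathcal D$ is a polynomial. ∎

We can now characterize the site sets that allow a density.

**Theorem 2 (Criterion for a Density).** *The following are equivalent.*

*(a) Some instance on $\mathcal L$ has an optimal measure that is not singular.*

*(b) $\mathcal L$ is admissible.*

*(c) Some instance on $\mathcal L$ has an optimal measure with a $C^\infty$ density.*

*Proof.* Clearly (c) implies (a).

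Assume (a), and let $\mu_{\rm ac}\ne0$ be the absolutely continuous part of the optimal measure. Its image under $r_i$ has a density, which is positive almost everywhere with respect to that image. This density is also at most $F_i'$ almost everywhere. Hence $\mu_{\rm ac}$-almost every $x_0$ has the following properties:

- it is a density point of $\operatorname{supp}\mu$;
- it lies on no line through two sites;
- each $F_i$ is differentiable at $R_i\in(0,u)$, with $F_i'(R_i)>0$.

At such a point, $g_i$ has a second-order expansion at $R_i$, with
$$g_i'=w_ie^{-bF_i}\beta'>0,\qquad g_i''=w_ie^{-bF_i}(\beta''-bF_i'\beta')<0.$$
By (3), $H$ is constant on $\operatorname{supp}\mu$. Subtract this constant from $g_1$ and apply Theorem 1 to $G_i(s)=g_i(\sqrt s)$. The resulting relation is admissible at $x_0$, which proves (b).

Assume (b). Admissibility is an open condition on $x_0$, so we may suppose the $R_i$ are distinct. Choose $\delta$ so that the intervals $I_i$ of Lemma 2 are disjoint and $p_i',f_i>0$ on $I_i$.

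For small $\varepsilon$, let $\mu$ have a smooth density supported in $B(x_0,\varepsilon)$. Let $\chi_i$ be a smooth cutoff with values in $[0,1]$, equal to one for $|r-R_i|\le\varepsilon$ and to zero for $|r-R_i|\ge2\varepsilon$. Choose $b\le\varepsilon$ so small that $bF_i'\le\chi_if_i$ for all $i$. Define $\beta$ by $\beta(0)=0$, $\beta'(0)=1$ and
$$-\beta''/\beta'=\sum_i(\chi_if_i-bF_i')\ \ge0.$$
Finally, choose $w_i$ so that $g_i'(R_i)=p_i'(R_i)$.

On $I_i$ we have $(\log(g_i'/p_i'))'=(1-\chi_i)f_i$, which gives condition (i) of Lemma 2. The total variation of $\log g_i'$ is $O(\varepsilon)$, which gives (ii) for small $\varepsilon$. So $\mu$ is optimal. ∎

Combining Theorem 2 with Lemma 1 and Section 4 gives the following.

**Corollary 1 (Singularity).** *Suppose that $n\le4$, or that $\mathcal L$ lies on a sphere, or that $n\le\binom{d+3}{3}-d-1$ and $\mathcal L$ avoids a proper algebraic set of configurations. Then, in every instance, every optimal measure is the sum of atoms at the sites and a singular continuous measure.*

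*In the plane, the conclusion fails for a set of five sites, and for a nonempty open set of $n$-site configurations whenever $n\ge8$.*

The singular continuous part can carry all of the mass.

**Corollary 2 (Regular Polygons).** *If $\mathcal L$ is the vertex set of a regular $n$-gon in the plane with $n\ge5$, then every solution of the standard P-means problem is singular continuous.*

*Proof.* Here $1/\mathrm e\le g_i'\le1$. At a vertex, the one-sided derivative of $H$ towards the center is therefore at most
$$1-\frac1{\mathrm e}\sum_{k=1}^{n-1}\sin\frac{\pi k}n=1-\frac1{\mathrm e}\cot\frac\pi{2n}<0.$$
By (3), no vertex is in the support. Now apply Corollary 1. ∎

In these examples, every finitely supported Frank-Wolfe iterate is mutually singular with every solution. Moreover, requiring an $L_2$ density, as contemplated at the end of [13], leaves the optimal value unchanged by weak continuity but makes it unattainable.

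## 6. A DENSITY FOR FIVE SITES.

The proof of Theorem 2 chose $\beta$ to fit the measure. We now fix $\beta$ and solve for the measure, using the sites of Section 4.3. After rescaling, this amounts to finding a planar density under which five nearly linear functions are uniformly distributed.

Given pairwise non-parallel vectors $v_0,\dots,v_4\in\mathbb R^2$, let $N(v)\subset L^2([-1,1])^5$ be the span of the tuples $(a_iz^k)_i$ such that
$$\sum_ia_i(v_i\cdot y)^k\equiv0,\qquad k\in\{0,1,2,3\}.$$
The tuples of degree $k$ form a space of dimension $4-k$. Thus $N(v)$ has dimension ten and depends continuously on $v$.

Let $Y_0$ be the planar projection of a uniform point on the unit sphere of $\mathbb R^3$. By Archimedes' theorem, $e\cdot Y_0$ is uniform on $[-1,1]$ for every unit vector $e$. The next lemma perturbs this fact.

**Lemma 4 (Prescribed Marginals).** *Suppose $v_i^TSv_i=1$ for all $i$, where $S$ is positive definite. Let $\Omega$ be a closed disc containing $D=\{y:|v_i\cdot y|\le1\ \forall i\}$ in its interior. For all tuples $U\in C^1(\Omega)^5$ in a neighborhood of $(v_i\cdot y)_i$, there is a bounded probability density $\rho_U$, depending continuously on $U$ in $L^1$, such that*

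*(i) $\rho_U$ is bounded away from zero on $D_U=\{y\in\Omega:|U_i(y)|\le1\ \forall i\}$ and vanishes elsewhere; and*

*(ii) under $\rho_U$, each $U_i$ has density $\frac12+\psi_i$ on $[-1,1]$, where $\psi\in N(v)$.*

*Proof.* After a linear change of variables we may take $S=I$, with $\Omega$ still convex. Then $D$ is a decagon circumscribed about the unit disc. The marginal $\lambda_i$ of $\mathbf 1_D$ under $v_i\cdot y$ is continuous, piecewise linear and positive on $[-1,1]$.

*Step 1: the linear case.* Expand $\lambda_i=\sum_k\lambda_{ik}Q_k$ in Legendre polynomials. Recall that $|Q_k|\le1$, that $Q_k(z)=O(k^{-1/2})$ for fixed $|z|<1$, and that $(2k+1)Q_k=Q_{k+1}'-Q_{k-1}'$. Two integrations by parts give $\lambda_{ik}=O(k^{-3/2})$.

The addition theorem for Legendre polynomials gives
$$\mathbb E[Q_k(v_j\cdot Y_0)\mid v_i\cdot Y_0]=Q_k(v_i\cdot v_j)\,Q_k(v_i\cdot Y_0).$$
The symmetric matrices $\Gamma_k=(Q_k(v_i\cdot v_j))_{ij}$ converge to the identity. If $\Gamma_ka=0$, then the polynomial $\sum_ia_iQ_k(v_i\cdot y)$ has zero mean square at $Y_0$ and so vanishes identically. Integrating it over $D$ gives $\sum_ia_i\lambda_{ik}=0$.

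We can therefore solve $\Gamma_k(a_{jk})_j=2(\lambda_{ik})_i$ for every $k$, with $a_{jk}=O(k^{-3/2})$. The function $\Phi(y)=\sum_{j,k}a_{jk}Q_k(v_j\cdot y)$ is continuous on the unit disc. If $\rho_0$ is the density of $Y_0$, then $\Phi\rho_0$ has marginals $\lambda_i$.

Fix $\varepsilon>0$ with $1-\varepsilon\Phi\ge0$. Then $\varepsilon\mathbf 1_D+(1-\varepsilon\Phi)\rho_0$ has all five marginals equal to $\frac12$. Multiply its second term by a continuous cutoff with compact support in the open unit disc, and call the product $\rho_1$. The marginals of $\varepsilon\mathbf 1_D+\rho_1$ are $\frac12-\nu_i$, where $0\le\nu_i\le\frac12$. The choice of cutoff makes $\|\nu\|_2$ as small as we wish.

*Step 2: perturbation.* For $\varphi\in L^2([-1,1])^5$, put $T_U\varphi=\mathbf 1_{D_U}\sum_i\varphi_i(U_i)$. The adjoint $T_U^*$ sends a function on $D_U$ to its five marginals. Hence
$$K_U:=T_U^*T_U=\operatorname{diag}(\lambda_i^U)+C_U,$$
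where $\lambda_i^U$ is the marginal of $\mathbf 1_{D_U}$ under $U_i$. The operator $C_U$ is an integral operator whose $(i,j)$ kernel, for $i\ne j$, is the joint density of $(U_i,U_j)$ under $\mathbf 1_{D_U}\mathrm dy$.

For $U$ near the linear tuple, each map $(U_i,U_j)$ is injective with Jacobian bounded away from zero. The kernels are thus uniformly bounded, and they depend continuously on $U$ in $L^2$ by dominated convergence. Also, $D_U$ meets each level curve of $U_i$ in an arc whose endpoints vary continuously, by transversality. So the marginals of $\mathbf 1_{D_U}$ times any fixed continuous function are continuous in $U$ in the supremum norm. In particular, $K_U$ is continuous in operator norm.

At the linear tuple, $K_U$ is self-adjoint and is an invertible operator plus a compact one. Its null space consists of the $\varphi$ with $\sum_i\varphi_i(v_i\cdot y)=0$ on $D$. Differentiating this, in the sense of distributions, along the normals to the four vectors $v_j$ with $j\ne i$ shows that $\varphi_i$ has degree at most three. The null space is therefore $N(v)$.

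Let $\Pi$ be the orthogonal projection onto $N(v)^\perp$. For nearby $U$, the operator $\Pi K_U\Pi$ has a uniformly bounded inverse on $N(v)^\perp$. Define
$$\nu^U=\tfrac12-T_U^*(\varepsilon+\rho_1),\qquad\varphi=(\Pi K_U\Pi)^{-1}\Pi\nu^U,\qquad\rho_U=\mathbf 1_{D_U}(\varepsilon+\rho_1)+T_U\varphi.$$
This depends continuously on $U$ in $L^1$. Its marginals are $\frac12+\psi$, where $\psi=K_U\varphi-\nu^U\in N(v)$. Moreover,
$$\lambda_i^U\varphi_i=\nu_i^U+\psi_i-(C_U\varphi)_i,\qquad\|\psi\|_\infty+\|C_U\varphi\|_\infty\le C\|\nu^U\|_2,$$
with $C$ independent of the cutoff.

Thus $\varphi$ is bounded. Since $\nu^U\to\nu\ge0$ uniformly as $U$ approaches the linear tuple, we can choose first the cutoff and then the neighborhood so that $\varphi_i\ge-\varepsilon/10$. Then $\rho_U\ge\varepsilon/2$ on $D_U$.

Finally, $\sum_i\int\psi_i=2\,\mathbb E\sum_i\psi_i(v_i\cdot Y_0)=0$. The five marginals have equal masses summing to five, so $\rho_U$ has mass one. ∎

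To remove the error $\psi$, we use the free parameters in (5) and (6). From now on $f_i$ and $f_i'$ without arguments are evaluated at $R_i$, and $v_i=f_ie_i$. These vectors are pairwise non-parallel for small $t>0$.

The construction is invariant under the reflection $(y_1,y_2)\mapsto(y_2,y_1)$, which exchanges sites $1,2$ and sites $3,4$. Put
$$\gamma_0=4R_0(1-4t^2),\qquad\gamma_1=\gamma_2=-(1+2t)R_1^3,\qquad\gamma_3=\gamma_4=-(1-2t)R_3^3.$$
Expanding the cubes, with $R_ie_i=x_0-\ell_i$, shows that
$$\sum_i\gamma_i(e_i\cdot y)^3\equiv0. \tag{10}$$

**Lemma 5 (Choice of Parameters).** *Fix $t>0$ small enough. For $\eta\in(0,\frac12]$ and $|\sigma|\le\frac12$, there are $\kappa\in[3,5]$ and a positive definite matrix $S$, both analytic in $(\eta,\sigma)$, such that*
$$v_0^TSv_0=1+\sigma,\qquad v_i^TSv_i=1\quad(i=1,\dots,4).$$
*At $\sigma=0$, with $e_i^\perp$ a unit normal to $e_i$, the function*
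$$M(\eta)=\sum_i\gamma_im_i,\qquad m_i=-\frac{2f_i'}{f_i^5}+\frac{\det S-2(e_i^TSe_i^\perp)^2}{R_i},$$
*takes both signs.*

*Proof.* Let $S$ have diagonal entries $S_1$ and off-diagonal entries $S_2$. For $i\ge1$, the product of the two coordinates of $e_i$ is $\frac12(1-R_i^{-2})$. The four conditions for $i\ge1$ therefore reduce to
$$S_1+S_2(1-R_i^{-2})=f_i^{-2},\qquad i=1,3.$$
Here $R_1^{-2}-R_3^{-2}=4t+O(t^2)$ and $f_1,f_3$ are values of the same function. So the solution is analytic in $(\kappa,a,t)$, including at $t=0$. Using (6) and (8),
$$S_1=1+O(t),\qquad S_2=24/\kappa-7+O(t).$$
These estimates also hold after differentiation in $\kappa$, uniformly in $\eta$.

The remaining condition is $S_1+S_2=\eta^2(1+\sigma)$. Its left side is strictly decreasing in $\kappa$, from $2+O(t)$ at $\kappa=3$ to $-\frac65+O(t)$ at $\kappa=5$. The implicit function theorem gives an analytic solution $\kappa$. The eigenvalues of $S$ are $\eta^2(1+\sigma)$ and $2-\eta^2(1+\sigma)+O(t)$, and both are positive.

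Now let $\sigma=0$, so that $S_2=\eta^2-1+O(t)$. For $i\ge1$ we have $f_i'=-S_2+O(t)$, and hence
$$m_i=2S_2+1-3S_2^2+O(t)=-3\eta^4+8\eta^2-4+O(t).$$
Since $e_0$ is an eigenvector of $S$, we also have $R_0m_0=\det S-2R_0\eta^5f_0'$. Therefore
$$M(\eta)=4(1-4t^2)\big(\det S-2R_0\eta^5f_0'\big)+4(3\eta^4-8\eta^2+4)+O(t).$$
For fixed small $t$, the first term tends to zero as $\eta\to0$, by (7). So $M(\eta)>0$ for small $\eta$. At $\eta=\frac12$, (7) gives $2R_0\eta^5f_0'\ge3/(16R_0)$. So $M(\frac12)<0$ when $t$ is small. ∎

We use the Poincaré–Miranda theorem [8]: a continuous map from a box in $\mathbb R^m$ to $\mathbb R^m$ has a zero if, for each $j$, its $j$th component has opposite signs on the two faces normal to the $j$th axis.

**Theorem 3 (Five Sites).** *Let $\mathcal L=\{(0,0),(\pm1,0),(0,\pm1)\}$. There is $b_0>0$ with the following property. For every $b\in(0,b_0)$ and every cost curve with $|\beta''|\le b^2\beta'$, there are weights for which $(P)$ has an optimal measure with a bounded density, bounded away from zero on its support.*

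*In particular, this holds for the P-means cost $\beta(r)=r$. It holds for any given cost curve after $\mathcal L$ and $\mathcal X$ are shrunk by a sufficiently small factor.*

*Proof.* Fix $t$ as in Lemma 5. Since $M$ is analytic, it changes sign at some isolated zero $\eta_*$. Let $v^*$ be the tuple of vectors at $(\eta,\sigma)=(\eta_*,0)$, and apply Lemma 4 to $v^*$ with $\Omega$ centered at the origin. Choose $\eta_-<\eta_*<\eta_+$ close to $\eta_*$, with $M(\eta_-)M(\eta_+)<0$.

*Step 1: rescaling.* Put $\tau=b/2$. For constants $c_i$ with $c_1=c_2$ and $c_3=c_4$, define
$$\tilde U_i(y)=\frac1\tau\int_{R_i}^{r_i(x_0+\tau y)}\Big(f_i(r)+\frac{\beta''(r)}{\beta'(r)}\Big)\mathrm dr,\qquad U_i=\tilde U_i-c_i.$$
Then $\tilde U_i$ is $O(\tau)$-close to $v_i\cdot y$ in $C^1(\Omega)$. More precisely, uniformly on $\Omega$,
$$\tilde U_i=v_i\cdot y+\tau q_i(y)+O(\tau^2),\qquad q_i(y)=\frac{f_i'}2(e_i\cdot y)^2+\frac{f_i}{2R_i}(e_i^\perp\cdot y)^2. \tag{11}$$

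Let the five parameters range over the box
$$|c_0|,|c_1|,|c_3|\le C_1\tau,\qquad|\sigma|\le C_2\tau,\qquad\eta\in[\eta_-,\eta_+],$$
where $C_1$ and $C_2$ are chosen below. For small $\tau$, Lemma 4 applies throughout the box.

Average $\rho_U$ with its reflection, and let $Y$ have the resulting density. Then $U_i(Y)$ has density $\frac12+\psi_i$, where $\psi\in N(v^*)$ is symmetric, meaning that $\psi_1=\psi_2$ and $\psi_3=\psi_4$. Since $v$ is close to $v^*$, the norm of $\psi$ is at most twice the norm of its projection onto $N(v)$. That projection is also symmetric.

*Step 2: five equations.* We list the inner products of $\psi$ with the symmetric homogeneous elements of $N(v)$.

- In degree zero they vanish, because the marginals have mass one.
- In degree one they are $\sum_ia_i\mathbb EU_i$ with $\sum_ia_iv_i=0$. These vanish if all of the quantities $\Xi_{1,i}:=c_i-\mathbb E[\tilde U_i(Y)-v_i\cdot Y]$ do. By symmetry, only $i=0,1,3$ need be considered.
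- In degree two there is one symmetric identity $\sum_i\alpha_i(v_i\cdot y)^2\equiv0$ with $\alpha_0=1$. Indeed, the sums over $\{1,2\}$ and $\{3,4\}$ form a basis of the reflection-invariant quadratic forms. Taking the trace against $S$ gives $\sum_i\alpha_i=-\sigma$. The inner product is therefore $\Xi_2:=\sum_i\alpha_i\mathbb EU_i^2+\sigma/3$.
- In degree three the only identity is (10), and the inner product is $\sum_i\gamma_if_i^{-3}\mathbb EU_i^3$. When all $\Xi_{1,i}$ vanish, this equals $\Xi_3:=\sum_i\gamma_if_i^{-3}\mathbb E(U_i+\Xi_{1,i})^3$.

So $\psi=0$ at any common zero of the continuous functions $\Xi_{1,0},\Xi_{1,1},\Xi_{1,3},\Xi_2,\Xi_3$.

*Step 3: signs on the faces.* By (11), $\Xi_{1,i}=c_i+O(\tau)$, with a constant independent of $C_1$ and $C_2$. For large $C_1$, it has opposite signs on the faces $c_i=\pm C_1\tau$. Next, $\Xi_2=\sigma/3+O(\tau)$, with a constant independent of $C_2$. For large $C_2$, it has opposite signs on the faces $\sigma=\pm C_2\tau$. Fix these two constants.

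All the inner products in Step 2 are $O(\tau)$ on the box, so $\psi=O(\tau)$. Consequently, for $k\le4$,
$$\mathbb E(v_i\cdot Y)^k=\mathbb E(v_i\cdot S^{1/2}Y_0)^k+O(\tau).$$
The five powers $(v_i\cdot y)^k$ span all forms of degree $k\le4$. Hence every moment of $Y$ of order at most four is within $O(\tau)$ of the corresponding moment of $S^{1/2}Y_0$.

Using $\mathbb EY_{0,1}^2=\frac13$, $\mathbb EY_{0,1}^4=\frac15$ and $\mathbb EY_{0,1}^2Y_{0,2}^2=\frac1{15}$, we obtain, for bounded vectors $\xi,\xi'$,
$$\operatorname{Cov}\big((\xi\cdot Y)^2,(\xi'\cdot Y)^2\big)=\tfrac2{45}\big[3(\xi^TS\xi')^2-(\xi^TS\xi)(\xi'^TS\xi')\big]+O(\tau).$$
Since $e_i^TSe_i=f_i^{-2}+O(\tau)$, this gives
$$\operatorname{Cov}\big((v_i\cdot Y)^2,q_i(Y)\big)=-\tfrac1{45}f_i^3m_i+O(\tau).$$
By (11), $U_i+\Xi_{1,i}=v_i\cdot Y+\tau(q_i-\mathbb Eq_i)+O(\tau^2)$. When we cube and sum, the leading terms cancel by (10), leaving
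$$\Xi_3=-\frac\tau{15}M(\eta)+O(\tau^2).$$
For small $\tau$, this has opposite signs on the faces $\eta=\eta_\pm$. The Poincaré–Miranda theorem now gives parameters for which every $U_i(Y)$ is uniform on $[-1,1]$.

*Step 4: optimality.* Let $\mu$ be the law of $x_0+\tau Y$. Each $U_i$ is an increasing function of the distance to $\ell_i$. So $r_i(\operatorname{supp}\mu)$ is an interval containing $R_i$, and on it $F_i=(1+U_i)/2$. On this interval,
$$bF_i'=f_i(r)+\beta''/\beta',\qquad\text{that is,}\qquad-(\log g_i')'=f_i(r).$$
Choose $w_i$ so that $g_i'=p_i'$ there. Outside the interval, $-(\log g_i')'=-\beta''/\beta'\le b^2$.

Fix $\delta$ so that $p_i'$ and $f_i$ have positive lower bounds on $I_i$, uniformly over the box. For small $b$, the preceding two facts give condition (i) of Lemma 2. The total variation of $\log g_i'$ is at most $b+ub^2$, which gives (ii). Hence $\mu$ is optimal.

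Finally, shrinking the configuration by a factor $\lambda$ is equivalent to replacing $\beta(r)$ by $\beta(\lambda r)$. This multiplies the bound on $|\beta''|/\beta'$ by $\lambda$, which proves the last assertion. ∎

## 7. CONCLUDING REMARKS

Whether a set of demand sites can give rise to an optimal measure with a density is decided by the polynomial identities among its squared distances. Four sites never allow a density, and neither does any number of sites on a circle. The corners and center of a square do, even when the cost is simply the response distance.

Two questions remain open. First, Theorem 3 uses unequal weights and a small mass, and we do not know whether the standard P-means problem has a non-singular solution for some set of distinct sites. By Theorem 2, any such set must be admissible. Second, Theorem 1 is qualitative. It gives no bound below $d$ on the dimension of a singular solution, and such a bound would help explain how many atoms a Frank-Wolfe recursion needs.
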